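# HOW MANY ADDITIONAL VARIABLES DO PARTITION INEQUALITIES NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dominant of the spanning tree polytope of the complete graph on $n$ nodes. Its natural description has $n^{(1-o(1))n}$ partition inequalities. The formulation of Jünger & Pulleyblank, used by Barahona for network reinforcement, has $n-1$ additional variables and about $2^n$ inequalities. We prove that this number of variables is asymptotically optimal: every linear extended formulation of this polyhedron with $n^{o(n)}$ inequalities has at least $(1-o(1))n$ additional variables. We also prove that $o(n)$ additional variables require $n^{(1-o(1))n}$ inequalities, and that $O(n)$ additional variables require $2^{\Omega(n)}$ inequalities.

## 1. Introduction

Let $(V,E)$ be the complete graph on $n\ge 3$ nodes. For a partition $\Phi$ of $V$, let $\delta(\Phi)$ be the set of edges that join different parts. Denote by $P_n$ the dominant of the spanning tree polytope, that is, the sum of this polytope and the nonnegative orthant. By the theorem of [Tutte, 1961] and [Nash-Williams, 1961], $P_n$ consists of the vectors $x\ge0$ that satisfy the *partition inequalities*

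$$x(\delta(\Phi))\ge|\Phi|-1,\quad\text{for all partitions }\Phi\text{ of }V. \tag{1}$$

The number of partitions is the Bell number $B_n=n^{(1-o(1))n}$. The reinforcement problem of [Cunningham, 1985] amounts to minimizing a linear function over a multiple of $P_n$, with bounds on the variables.

The algorithm of [Barahona, 2006] for this problem avoids (1). It uses instead a system from [Jünger and Pulleyblank, 1995], which has a variable $y(v)$ for each node. For a fixed node $r$, the system is

$$x(\delta(S))+y(S)\ge\begin{cases}2&\text{if } r\notin S,\\ 0&\text{if } r\in S,\end{cases}\qquad\text{for }\emptyset\ne S\subseteq V, \tag{2}$$

$$y(V)=0,\qquad x\ge0. \tag{3}$$

Its projection onto $x$ is $P_n$. After the equation is eliminated there are $n-1$ additional variables, and they reduce the number of inequalities from about $B_n$ to about $2^n$. We ask whether so many variables are needed for this. A single additional variable can sometimes reduce the number of inequalities to about its square root, so one might hope that $O(\log n)$ of them suffice.

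To make the question precise, we call *formulation* any system

$$a_ix+b_iy\ge\gamma_i,\quad i=1,\dots,N,\qquad x\in\mathbb R^E,\ y\in\mathbb R^d, \tag{4}$$

whose projection onto $x$ is $P_n$. The coefficients are arbitrary real numbers, and no symmetry is assumed. Allowing equations would change nothing. Since $P_n$ is full-dimensional, a nontrivial equation contains an additional variable and can be used to eliminate it.

Most earlier work deals with $N$ alone. Formulations with $O(n^3)$ variables and inequalities follow from [Wong, 1980] and [Martin, 1991]. For the spanning tree polytope, a cubic lower bound for symmetric formulations was given in [Pokutta, 2026], and a near-cubic bound for general ones in [Pelleriti and Pokutta, 2026].

The work closest to ours is [Conforti et al., 2020], where it is shown that Balas' formulation for the union of two polytopes has an optimal number of additional variables, up to a constant factor, among formulations of polynomial size. The proof uses the fact that the projection of (4) has at most $(N+1)^{d+1}$ facets. For $P_n$ this count gives only $d=\Omega(\log n)$ when $N=2^{\Theta(n)}$, and only a polynomial bound on $N$ when $d=\Theta(n)$. We know of no stronger earlier trade-off for $P_n$.

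In this paper we prove the following for every formulation of $P_n$.

- For every $\epsilon>0$ there is $c>0$ such that, for large $n$, if $N\le n^{cn}$ then $d\ge(1-\epsilon)n$ (Theorem 10). This is the main result.
- We have $N\ge B_{n-1}/n^{2d}-2^{n-1}$ (Theorem 4). So with $o(n)$ additional variables one still needs $n^{(1-o(1))n}$ inequalities.
- We have $(d+n)\ln(nN)\ge n(n-2)/6$ (Theorem 5). So with $O(n)$ additional variables one needs $2^{\Omega(n)}$ inequalities.

Our approach is to bound the rank of the vectors $b_i$. After a change of variables all $a_i$ are nonnegative. Then an inequality that is used to derive (1) for $\Phi$ has zero coefficients inside the parts of $\Phi$. An exchange of edges in a suitable spanning tree gives a vector $z\in\mathbb R^d$ such that $b_iz$ is the difference of two coefficients of $a_i$. We let one part of $\Phi$ absorb the other nodes, and along the way we collect a triangular matrix of products $b_iz$. The main work is to show that, when $N$ is small, almost every absorbed node adds one to the rank.

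Section 2 constructs the vectors $z$. Section 3 derives the second and third bounds above, and Section 4 proves the main result. In Section 5 we give formulations with fewer than $n-1$ additional variables and say what remains open.

We use the following notation. The edge between $u$ and $v$ is $uv$, and $\delta(S)$ is the set of edges with exactly one endnode in $S$. For a vector $a$ and a set $F$ of indices, $a(F)=\sum_{e\in F}a(e)$. We write $[p]$ for $\{1,\dots,p\}$. In any graph, a node counts as one of its own *non-neighbors*.

## 2. Testing the dimension

In Sections 2 to 4 we work with a fixed formulation (4).

2.1. **Representing a partition inequality.** We begin with the change of variables.

**Lemma 1.** *Without changing $d$ or $N$, we can assume that $a_i\ge0$ for all $i$.*

*Proof.* The recession cone of the projection of a nonempty polyhedron is the projection of its recession cone. The unit vector of an edge $e$ is a recession direction of $P_n$. Hence there is $y^e\in\mathbb R^d$ with $a_i(e)+b_iy^e\ge0$ for all $i$. The substitution $y=y'+\sum_e x(e)y^e$ preserves the projection, and it replaces $a_i(e)$ by $a_i(e)+b_iy^e$. □

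We make this assumption from now on. Let $H_i$ be the graph on $V$ formed by the edges $e$ with $a_i(e)>0$. For each spanning tree $T$, fix a vector $y^T$ that satisfies (4) together with the incidence vector of $T$.

A spanning tree $T$ is *tight* for $\Phi$ if each part of $\Phi$ induces a connected subgraph of $T$. In this case $|T\cap\delta(\Phi)|=|\Phi|-1$. The next lemma is the usual duality argument for extended formulations, see [Yannakakis, 1991].

**Lemma 2.** *For every partition $\Phi$ with at least two parts, there is a set $I(\Phi)\subseteq[N]$ with $|I(\Phi)|\le|E|+d$ such that*

a) *the union of the edge sets of the graphs $H_i$, $i\in I(\Phi)$, is $\delta(\Phi)$;*

b) *if $T$ is tight for $\Phi$, then $a_i(T)+b_iy^T=\gamma_i$ for all $i\in I(\Phi)$.*

*Proof.* The minimum of $x(\delta(\Phi))$ over (4) is $|\Phi|-1$. Take a basic optimal dual solution $\lambda\ge0$, and let $I(\Phi)$ be its support. The dual has $|E|+d$ equations, which gives the bound on $|I(\Phi)|$. The vector $\sum\lambda_ia_i$ is the incidence vector of $\delta(\Phi)$, so a) follows from Lemma 1. A tight tree $T$, together with $y^T$, is an optimal primal solution, so b) is complementary slackness. □

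We fix one such set $I(\Phi)$ for each $\Phi$. It depends only on the partition.

2.2. **Spiders.** A *spider* is a partition of $V$ into a set $X$, called the *body*, and one or more linearly ordered nonempty sets, called *legs*. The body contains a distinguished node $r$. The first node of a leg is its *head*.

To *absorb* a head is to move it to the body. The next node of that leg then becomes its head, and a leg that becomes empty is dropped. For $v\ne u,r$ we define

$$\Delta_i(v,u)=a_i(vu)-a_i(vr).$$

**Lemma 3.** *Let $v$ be a head of a spider, and let $u$ be another head or a node of the body. There is a vector $z\in\mathbb R^d$ with the following property. Take any spider obtained from the given one by zero or more absorptions, with partition $\Phi'$ and body $X'$. Suppose that $v\notin X'$ or $u\in X'$. Then*

$$b_iz=\Delta_i(v,u)\quad\text{for all } i\in I(\Phi'). \tag{5}$$

*If both $v$ and $u$ are in $X'$, this number is zero.*

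*Proof.* In the given spider, take a spanning tree of the body, the path along each leg, and the edge from $r$ to each head. These form a spanning tree $T$. Since $u$ is not in the leg of $v$, also $T'=T-vr+vu$ is a spanning tree. Set $z=y^T-y^{T'}$.

The legs of the later spider are final segments of the original legs, so they are connected in both trees. The set $X'$ consists of the original body and initial segments of the legs. Each nonempty initial segment is joined to $r$, except that in $T'$ the segment starting at $v$ is joined to $u$. If this segment is nonempty then $v\in X'$, and so $u\in X'$. Thus both trees are tight for $\Phi'$.

Lemma 2 b) now gives $b_iz=a_i(T')-a_i(T)=\Delta_i(v,u)$. If $v,u\in X'$, then $vu$ and $vr$ lie inside a part of $\Phi'$, and both coefficients vanish by Lemma 2 a). □

Any matrix with entries $b_iz$, whose rows correspond to inequalities and whose columns correspond to vectors $z\in\mathbb R^d$, has rank at most $d$. All our lower bounds come from this fact.

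## 3. Two trade-offs

3.1. **Absorbing two nodes at a time.** Fix a node $r$. The following procedure takes a partition $\Psi$ of $V\setminus\{r\}$. Ties are broken by a fixed rule.

**Algorithm A**

- **Step 0.** Set $X\leftarrow\{r\}$ and $\Phi\leftarrow\Psi\cup\{X\}$.
- **Step 1.** Look for nodes $v,u\notin X$ in different parts of $\Phi$, and an index $i\in I(\Phi)$, with $\Delta_i(v,u)\ne0$. If there are none, stop.
- **Step 2.** Record $(i,v,u)$. Move $v$ and $u$ to the part $X$, drop any empty part, and go to Step 1.

**Theorem 4.** *Every formulation of $P_n$ satisfies*

$$N\ge\frac{B_{n-1}}{n^{2d}}-2^{n-1}. \tag{6}$$

*In particular, if $d\le\alpha n$ for a constant $\alpha<1/2$, then $N\ge n^{(1-2\alpha-o(1))n}$.*

*Proof.* Suppose that the triples $(i_t,v_t,u_t)$, $t=1,\dots,q$, are recorded. Order each part of $\Psi$ by the time at which its nodes are moved, with the unmoved nodes last. Then the algorithm performs absorptions in a spider, and $v_t,u_t$ are heads at iteration $t$. Let $z_t$ be the vector that Lemma 3 gives at that moment. We have $b_{i_t}z_t\ne0$, and $b_{i_s}z_t=0$ for $s>t$. Hence $q\le d$.

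Let $\Phi$ be the final partition. We can recover $\Psi$ from the parts other than $X$ by inserting the $2q$ nodes of $X\setminus\{r\}$, one at a time. Each node has at most $n$ possible places. So each final partition comes from at most $n^{2d}$ inputs.

Now we count the final partitions. At most $2^{n-1}$ of them have one or two parts. Suppose that $\Phi$ has at least three. For $v,u\notin X$ in different parts, the stopping rule gives

$$a_i(vr)=a_i(vu)=a_i(ur)\quad\text{for all } i\in I(\Phi).$$

These pairs $vu$ form a connected graph on $V\setminus X$. So each such $a_i$ takes a single value on all these pairs and on all edges $vr$ with $v\notin X$. By Lemma 2 a), this value is positive for some $i\in I(\Phi)$.

For this $i$ the graph $H_i$ determines $\Phi$. The neighbors of $r$ are the nodes outside $X$, and two of these nodes are in the same part exactly when they are nonadjacent. So at most $N$ final partitions have three or more parts. We obtain $B_{n-1}\le(N+2^{n-1})n^{2d}$, which is (6).

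For the last statement, put $m=\lceil n/\ln n\rceil$ given nodes in different parts and distribute the others among these parts. This shows that $B_{n-1}\ge m^{n-1-m}=n^{(1-o(1))n}$. □

3.2. **Spiders with one leg.** If $N$ is subexponential, the partitions with two parts already give many dimensions for each absorbed node.

**Theorem 5.** *Every formulation of $P_n$ satisfies*

$$(d+n)\ln(nN)\ge\frac{n(n-2)}6. \tag{7}$$

*Proof.* Take a uniformly random ordering $v_1,\dots,v_n$ of $V$. For $1\le l\le n-2$ let

$$X_l=\{v_1,\dots,v_l\},\qquad\Phi_l=\{X_l,V\setminus X_l\},\qquad k_l=\frac{\ln(nN)}{\ln((n-1)/l)}.$$

Given $v_{l+1}$, the set $X_l$ contains $k$ specified other nodes with probability at most $(l/(n-1))^k$. So for fixed $i$ and $l$, the probability that $v_{l+1}$ has more than $k_l$ neighbors in $H_i$, all of them in $X_l$, is at most $1/(nN)$. There are fewer than $nN$ pairs $(i,l)$, so we can fix an ordering for which this never happens. Set $r=v_1$.

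Consider the vectors $(a_i(v_{l+1}u):u\in X_l)$ for $i\in I(\Phi_l)$. By Lemma 2 a) and the choice of the ordering, each has at most $k_l$ nonzero components, and their supports cover $X_l$. The supports of a basis chosen among them also cover $X_l$, so their rank is at least $l/k_l$. Therefore the matrix

$$\big(\Delta_i(v_{l+1},u): i\in I(\Phi_l),\ u\in X_l\big) \tag{8}$$

has rank at least $l/k_l-1$.

Apply Lemma 3 to the spider with body $X_l$ and leg $v_{l+1},\dots,v_n$. This gives a vector $z_{l,u}$ for each $u\in X_l$. The products $b_iz_{l,u}$ form the matrix (8) for $i\in I(\Phi_l)$, and they vanish for $i\in I(\Phi_j)$ with $j>l$. So the matrices (8) are the diagonal blocks of a block triangular matrix of rank at most $d$. Using $\ln(1/t)\ge1-t$ we get

$$d+n\ \ge\ \sum_{l=1}^{n-2}\frac l{k_l}\ \ge\ \frac1{\ln(nN)}\sum_{l=1}^{n-2}l\Big(1-\frac l{n-1}\Big)=\frac{n(n-2)}{6\ln(nN)}.\qquad\square$$

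## 4. One dimension for almost every node

Algorithm A spends two nodes on each dimension, so it cannot prove more than $d\ge n/2$. We would like to absorb only $u$ when $\Delta_i(v,u)\ne0$. The difficulty is that $\Delta_j(v,u)$ may then be nonzero for a later inequality $j$, which destroys the triangular form.

This can happen only if $a_j$ is not constant on the edges from $v$ to the body. If $a_j$ distinguishes two old nodes of the body, we can gain a dimension by absorbing $v$ alone. Otherwise $a_j$ singles out some recently absorbed nodes. A partition does not record the order of absorption, and we show that in a random spider few nodes are singled out in this way.

4.1. **A random spider.** Fix $0<\eta<1/5$, and set

$$\theta=\frac{\eta^2}{4}\,2^{-6/\eta},\qquad c=\frac{\eta\theta}{16}. \tag{9}$$

Throughout this section we assume that $n$ is large, $N\le n^{cn}$ and $d\le n$. In particular $|I(\Phi)|\le n^2$. Let

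$$p=\lceil n^{\eta/4}\rceil,\qquad L=\lfloor(1-\eta)n/p\rfloor,\qquad h_0=\lfloor(1-\eta)L\rfloor.$$

Use a uniformly random ordering of $V$ to form $p$ numbered legs, each with $L$ nodes. The remaining nodes form the body $X_1$, so $|X_1|\ge\eta n$. Any node of $X_1$ can serve as $r$.

The *level* $W_h$ consists of the $h$-th node of every leg. Set $X_{h+1}=X_h\cup W_h$. For $1\le h\le h_0$ and $U\subseteq[p]$, let $S(h,U)$ be the spider obtained by absorbing the first $h-1$ levels, and then the nodes of $W_h$ in the legs whose number is not in $U$. Denote its partition by $\Phi(h,U)$.

The legs of $S(h,U)$ with number in $U$ have $L-h+1$ nodes, and the others have $L-h\ge\eta L$ nodes. Below, $h$ always ranges over $1,\dots,h_0$. All the $o(1)$ terms depend only on $\eta$ and $n$.

4.2. **Cliques among the heads.** Let $\beta=p^{-1/2}$. We say that $Z\subseteq V$ is *$i$-dense* if $|Z|\ge\theta n$ and every node of $Z$ has at most $\beta|Z|$ non-neighbors in $Z$, in the graph $H_i$.

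**Lemma 6.** *With probability $1-o(1)$, for all $h$, $U$ and $i\in I(\Phi(h,U))$, no $i$-dense set is disjoint from the body of $S(h,U)$.*

*Proof.* Fix $h$ and $U$, and condition on the body. Let $m$ be the number of other nodes. Their assignment to the $p$ legs is uniform among those with the prescribed leg sizes, and these sizes differ by at most one. The number of such assignments is the largest of at most $(n+1)^p$ multinomial coefficients whose sum is $p^m$. So it is at least $p^m/(n+1)^p$.

Fix $i\in[N]$ and an $i$-dense set $Z$ disjoint from the body. If $i\in I(\Phi(h,U))$, then no leg contains an edge of $H_i$. We count the assignments with this property.

First choose a representative in $Z$ for each leg that meets $Z$, in at most $(n+1)^p$ ways. A node $v\in Z$ can be assigned only to a leg whose representative is a non-neighbor of $v$. Let $t_v$ be the number of such legs. Since $Z$ is $i$-dense, $\sum_{v\in Z}t_v\le p\beta|Z|$. By the inequality of arithmetic and geometric means, $\prod_{v\in Z}t_v\le(\beta p)^{|Z|}$.

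So there are at most $(n+1)^p\beta^{|Z|}p^m$ such assignments, and their total probability is at most

$$(n+1)^{2p}\beta^{\theta n}\le(n+1)^{2p}\,n^{-2cn}.$$

Summing over $i$, $Z$, $U$ and $h$ gives at most $n\,2^{n+p}(n+1)^{2p}n^{-cn}=o(1)$. □

The next proof uses the method of [Kleitman and Winston, 1982] for counting independent sets, see also [Samotij, 2015].

**Lemma 7.** *With probability $1-o(1)$, for all $h$, all $U$ with $|U|\ge\eta p$, and all $i\in I(\Phi(h,U))$, the heads of $S(h,U)$ in the legs with number in $U$ do not form a clique of $H_i$.*

*Proof.* Fix $h$ and $U$. Condition on the node set of each leg of $S(h,U)$, but not on the order within the legs. This determines $I(\Phi(h,U))$, and the heads are independent and uniform in their legs. It also determines whether the conclusion of Lemma 6 holds for this $h$ and $U$. It is enough to consider the case where it does.

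Fix $i\in I(\Phi(h,U))$, and let $Y$ be the union of the legs with number in $U$. Given any $K\subseteq Y$, start with $Z=Y$ and $F=\emptyset$, and repeat the following while $|Z|\ge\theta n$. Since $Z$ is not $i$-dense, some node of $Z$ has more than $\beta|Z|$ non-neighbors in $Z$. Let $v$ be the first such node in a fixed order of $V$.

- If $v\notin K$, remove $v$ from $Z$.
- If $v\in K$, add $v$ to $F$ and remove from $Z$ all its non-neighbors, including $v$.

Running this procedure with $F$ in place of $K$ produces the same steps. So the final set $Z$ is a function $Z(F)$ of $F$, and $|Z(F)|<\theta n$. Each addition to $F$ multiplies $|Z|$ by less than $1-\beta$, hence

$$|F|\le1+\sqrt p\,\ln(1/\theta)\le|U|/2.$$

If $K$ is a clique of $H_i$, then $K\setminus F\subseteq Z(F)$.

Thus, if the heads in $Y$ form a clique, there is $U'\subseteq U$ with $|U'|\le|U|/2$ such that the heads of the legs in $U\setminus U'$ all lie in $Z(F)$, where $F$ is the set of heads of the legs in $U'$.

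Fix $U'$ and condition on its heads. There remain $k\ge\eta p/2$ legs in $U\setminus U'$, each with $\ell\ge\eta L$ nodes. Since $pL\ge n/2$, we have $k\ell\ge\eta^2n/4$. By the inequality of the means and (9), the heads of these legs all lie in $Z(F)$ with probability at most

$$\Big(\frac{\theta n}{k\ell}\Big)^k\le\big(2^{-6/\eta}\big)^{\eta p/2}=2^{-3p}.$$

There are at most $2^p$ choices for each of $U'$ and $U$, at most $n^2$ for $i$, and at most $n$ for $h$. The total probability is at most $n^32^{-p}=o(1)$. □

4.3. **Exceptional nodes.** Consider a spider with partition $\Phi$ and body $X$, where $|X|>2p$, and a node $v\notin X$. The *profile* of $u\in X$ is the vector $(a_i(vu):i\in I(\Phi))$. If all but at most $p$ nodes of $X$ have the same profile, let $D(\Phi,v)$ be the set of nodes of $X$ with a different profile. Otherwise let $D(\Phi,v)=\emptyset$. This set has at most $p$ elements, and it depends only on $\Phi$, its body and $v$.

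Now take an ordering $w_1,\dots,w_p$ of a level $W_h$. Let $\Phi_j$ be the partition obtained from $S(h,[p])$ by absorbing $w_1,\dots,w_j$. We say that $w_l$ is *exceptional* for this ordering if

$$w_l\in D(\Phi_j,w_k)\quad\text{for some } j,k \text{ with } l\le j<k\le p. \tag{10}$$

The ordering that we use will depend on the formulation and on the spider, so we need a bound for all orderings at once.

**Lemma 8.** *With probability $1-o(1)$, for every $h$ and every ordering of $W_h$, fewer than $\eta p$ nodes are exceptional.*

*Proof.* Fix $h$ and an ordering of the leg numbers. This defines an ordering $w_1,\dots,w_p$ of $W_h$. Condition on the nodes in all positions of the levels after $h$, which determines the set $X_{h+1}$. Then reveal $w_p,w_{p-1},\dots,w_1$, in this order.

Just before $w_l$ is revealed, we know $w_k$ for all $k>l$, and we know $\Phi_j$ and its body for all $j\ge l$. So we know all the sets in (10), and their union has at most $p^3$ nodes. The node $w_l$ is uniform in $X_{h+1}\setminus\{w_{l+1},\dots,w_p\}$, which has at least $\eta n$ elements. Hence the conditional probability that $w_l$ is exceptional is at most $p^3/(\eta n)\le n^{-1/2}$.

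Whether $w_l$ is exceptional is known as soon as it is revealed. So any given $\lceil\eta p\rceil$ positions are all exceptional with probability at most $n^{-\eta p/2}$. Summing over the sets of positions, the orderings and $h$, we get at most

$$n\,p!\,2^p\,n^{-\eta p/2}\le n\big(2p\,n^{-\eta/2}\big)^p=o(1).\qquad\square$$

4.4. **Absorbing a level.** Fix a spider for which the conclusions of Lemmas 7 and 8 hold. We apply the procedure below for $h=1,\dots,h_0$. Here $\Phi$ is the current partition, and $K$ is the set of nodes of $W_h$ that have not been absorbed.

**Algorithm B**

- **Step 0.** Start with the spider $S(h,[p])$, so that $K=W_h$.
- **Step 1.** If $|K|<\eta p$, absorb the nodes of $K$ in any order and stop.
- **Step 2.** If there are $v\in K$, $u\in X_h$ and $i\in I(\Phi)$ with $\Delta_i(v,u)\ne0$, record $(i,v,u)$ as a triple of the *first kind*, absorb $v$, and go to Step 1.
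- **Step 3.** Otherwise choose distinct $v,u\in K$ and $i\in I(\Phi)$ with $\Delta_i(v,u)\ne0$. Record $(i,v,u)$ as a triple of the *second kind*, absorb $u$, and go to Step 1.

The choice in Step 3 is always possible. If it were not, we would have $a_i(vr)=a_i(vu)=a_i(ur)$ for all distinct $v,u\in K$ and all $i\in I(\Phi)$. Each of these $a_i$ would be constant on the edges inside $K$. These edges belong to $\delta(\Phi)$, so by Lemma 2 a) one of the constants would be positive. Then $K$ would be a clique of $H_i$, contrary to Lemma 7.

More than $(1-\eta)p$ triples are recorded at each level. Order $W_h$ by time of absorption, and discard each triple of the second kind whose node $u$ is exceptional for this ordering. Different triples of the second kind have different nodes $u$. So by Lemma 8, more than $(1-2\eta)p$ triples are kept at each level.

4.5. **Rank analysis.** It remains to see that each kept triple contributes one dimension.

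**Lemma 9.** *The total number of kept triples is at most $d$.*

*Proof.* List the kept triples by increasing level. Within a level, list those of the first kind in the order of recording, and then those of the second kind in the order of recording. Denote the $t$-th triple of the list by $(i_t,v_t,u_t)$. If it belongs to level $h$, let $z_t$ be given by Lemma 3 for the spider $S(h,[p])$ and the nodes $v_t,u_t$.

For either kind of triple, $u_t$ enters the body before $v_t$. So (5) applies to every spider met from the beginning of level $h$ onwards. Thus, whenever triple $s$ belongs to level $h$ or to a later level,

$$b_{i_s}z_t=\Delta_{i_s}(v_t,u_t). \tag{11}$$

In particular $b_{i_t}z_t\ne0$. We show that $b_{i_s}z_t=0$ for $s>t$.

Let $\Phi$ and $X$ be the partition and the body at the moment when triple $s$ was recorded. If $v_t\in X$, then also $u_t\in X$, and the product is zero by Lemma 3. This covers the case where $s$ belongs to a later level, and the case where both triples are of the first kind.

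So assume that $v_t\notin X$. Then triple $s$ belongs to level $h$ and is of the second kind, and $v_t$ was in $K$ when it was recorded. Since Step 2 did not apply,

$$\Delta_i(v_t,u)=0\quad\text{for all } u\in X_h \text{ and } i\in I(\Phi). \tag{12}$$

There are two cases.

- *Case 1: triple $t$ is of the first kind.* Then $u_t\in X_h$, and (11) is zero by (12).
- *Case 2: triple $t$ is of the second kind.* It was recorded before triple $s$, so $u_t\in X$. By (12), all nodes of $X_h$ have the same profile as $r$ with respect to $v_t$. Since $|X\setminus X_h|\le p$, the set $D(\Phi,v_t)$ consists of the nodes of $X$ whose profile differs from that of $r$. In the notation of (10) we have $u_t=w_l$, $\Phi=\Phi_j$ and $v_t=w_k$, with $l\le j<k$. Triple $t$ was kept, so $u_t\notin D(\Phi,v_t)$. Hence $u_t$ has the same profile as $r$, and (11) is zero.

The matrix $(b_{i_s}z_t)$ is therefore triangular with nonzero diagonal, and its rank is at most $d$. □

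**Theorem 10.** *For every $\epsilon>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every formulation of $P_n$ with at most $n^{cn}$ inequalities has at least $(1-\epsilon)n$ additional variables.*

*Proof.* We can assume that $\epsilon<1$ and $d\le n$. Take $\eta=\epsilon/5$, and $c$ as in (9). We have $h_0p\ge(1-\eta)^2n-2p$. For large $n$, Lemma 9 gives

$$d\ge(1-2\eta)h_0p\ge(1-4\eta)n-2p\ge(1-\epsilon)n.\qquad\square$$

## 5. Eliminating node variables

Some variables of (2)-(3) can be eliminated, at the price of a larger base in the number of inequalities.

**Theorem 11.** *For $1\le t\le n$, there is a formulation of $P_n$ with $n-t$ additional variables and at most $(t+1)^n+2^n+n^2$ inequalities.*

*Proof.* Choose $R\subseteq V$ with $r\in R$ and $|R|=t$, and keep only the variables $y(v)$ with $v\notin R$. Take the inequalities $x\ge0$ and the inequalities (2) for the sets $S$ disjoint from $R$. For every family of disjoint sets $S_1,\dots,S_q$ that all meet $R$ and together cover $R$, add

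$$\sum_{j=1}^qx(\delta(S_j))-y\Big(V\setminus\bigcup_{j=1}^qS_j\Big)\ge2(q-1). \tag{13}$$

Such a family is specified by giving, for each node, the first node of $R$ in its set, or the information that it is in no set. So there are at most $(t+1)^n$ families.

Inequality (13) follows by adding (2) for $S_1,\dots,S_q$ and using $y(V)=0$. Hence the projection of the new system contains $P_n$.

Conversely, given a partition $\Phi$, add (13) for the parts that meet $R$ and (2) for the other parts. The variables $y$ cancel, and we obtain $2x(\delta(\Phi))\ge2(|\Phi|-1)$. □

For any $t=n^{o(1)}$ this formulation has $n^{o(n)}$ inequalities. So for formulations of that size, the lower bound $(1-o(1))n$ cannot be improved to $n-O(1)$.

We do not know whether $n-t$ additional variables always require $t^{\Omega(n)}$ inequalities, or whether the base $2$ is optimal for $n-1$ additional variables. Our proofs use the recession directions of $P_n$ and exact complementary slackness. They do not cover approximate formulations, or formulations designed for one fixed vector of finite capacities.

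The system (2)-(3) has at most $2^n+n^2$ inequalities. Together with Theorem 10, it gives the answer to the question of Section 1.

**Corollary 12.** *Let $N(n)$ satisfy $2^n+n^2\le N(n)\le n^{o(n)}$. The minimum number of additional variables in a formulation of $P_n$ with at most $N(n)$ inequalities is $(1-o(1))n$.*
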